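\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\e}{\mathfrak{e}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ad}{\operatorname{ad}}

\title{\bf Faster Sampling for Projected Diffusion Models\\ on Symmetric and Non-Symmetric Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mangoubi, He and Vishnoi train diffusion models on a $d$-dimensional symmetric manifold by projecting a Euclidean diffusion onto it. Given $\epsilon$-accurate drift and covariance models, their guarantee on $\mathrm{SO}(n)$ and $\mathrm{U}(n)$ is total variation error $\tilde O(d^9\epsilon)$ after $\tilde O(d^{5.5})$ iterations. For the same forward diffusion, we give a sampler with error $\tilde O(d^{3/4}\epsilon)$ that makes $\tilde O(d^{3/2})$ model evaluations. On the torus and sphere, we reduce the number of evaluations from $\tilde O(d^4)$ to $\tilde O(d)$, and the error from $\tilde O(d^6\epsilon)$ to $\tilde O(\sqrt d\,\epsilon)$ and $\tilde O(d\epsilon)$ respectively. Our sampler uses no covariance model, and its drift model need only be accurate in $L^2$. We replace the average-case Lipschitz assumption by a moment condition on the first derivative of the projection. A new bound on inverse eigenvalue gaps verifies this condition even on $\mathrm{SO}(n)$, where the covariance is infinite. The guarantee extends to non-symmetric homogeneous spaces and to boundaries of convex polytopes.
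\end{abstract}

\section{Introduction}

Data in robotics, chemistry and quantum physics often lie on a torus, a sphere or a matrix group. Riemannian score-based models \cite{DB} generate such data by reversing Brownian motion on the manifold $\M$. Training them requires a heat kernel or a divergence, both of which are costly in high dimension. Mangoubi, He and Vishnoi \cite{MHV} avoid this cost with the forward diffusion $X_t=\varphi(Z_t)$, where $Z_t$ is a Euclidean Ornstein--Uhlenbeck process and $\varphi$ is a projection onto $\M$. Their models are functions on $\M$, and their training targets have closed forms.

The projection makes sampling harder to analyze. The process $X_t$ is generally not Markov, and its covariance depends on the data and has to be learned, so Girsanov's theorem does not apply. Moreover, on $\mathrm{SO}(n)$ and $\mathrm{U}(n)$ the map $\varphi$ is singular wherever two eigenvalues meet. The main theorem of \cite{MHV} handles these issues with a coupling argument whose bounds are polynomials of high degree. That paper leaves two questions open: improving the dependence on $d$, and treating non-symmetric spaces such as polytope boundaries.

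\textbf{Our contributions.}
We address both questions with a new sampling algorithm (Theorem \ref{thm:main}). It improves every accuracy and iteration exponent of \cite{MHV} (Table \ref{tab}), with one trained model in place of two. The proof covers $\mathrm{SO}(n)$, for which \cite{MHV} gives a sketch, and it applies to flag manifolds and polytope boundaries.

The result rests on three ingredients. (i) Although $\varphi$ is singular and the data are arbitrary, the ideal drift is analytic near typical points. It stays analytic about $\sqrt d$ times farther along a random direction than our bound for the worst direction allows. (ii) We use this to split the model's error into a smooth bias and a centered fluctuation. The bias is controlled through its divergence, and the fluctuation is hidden by a small amount of added noise. No score function is needed. (iii) We bound inverse eigenvalue gaps of a Gaussian matrix with nonzero mean, \emph{conditionally on its eigenvectors}, in both the real and the complex case.

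\section{Results}

\subsection{Problem setup and projection framework}

Let $G=G_0\times\R^m$ act on $\R^D=\R^{D-m}\times\R^m$. Here $G_0$ is a compact connected Lie group acting orthogonally, and $\R^m$ acts by translations. Let $K=K_0\times(2\pi\mathbb Z)^m$, where $K_0\subseteq G_0$ is a closed subgroup. Our manifold is $\M=G/K$, with base point $o$ and dimension $d$. It need not be a symmetric space.

A \emph{projection} is a smooth map $\varphi:\R^D\setminus\Sigma\to\M$ with $\varphi(gz)=g\varphi(z)$, where $\Sigma$ is closed, $G$-invariant, and has zero $(D-1)$-dimensional Hausdorff measure. Let $\psi:\M\to\R^D$ be bounded and measurable with $\varphi(\psi(x))=x$, and put $R=\sqrt D+\sup|\psi|$. The maps of \cite{MHV} are the following, and all have $R=O(\sqrt d)$.
\begin{itemize}
\item \emph{Torus.} $\varphi(z)=z\bmod 2\pi$, and $\psi$ takes values in $[0,2\pi)^d$.
\item \emph{Sphere.} $\varphi(z)=z/|z|$ and $\psi(x)=x$.
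\item \emph{$\mathrm{SO}(n)$ and $\mathrm{U}(n)$.} A matrix is encoded by the lines spanned by its columns, together with $n$ phases (equal to $0$ or $\pi$ in the real case). The diffusion runs on the product of a flag manifold and $\mathbb T_n$. On the flag factor, $G_0$ acts by conjugation on real symmetric or complex Hermitian matrices, which we identify with Euclidean space by the Frobenius norm. The subgroup $K_0$ is diagonal, $\varphi$ returns the ordered eigenlines, and $\psi(go)=\frac1n g\,\mathrm{diag}(n,\dots,1)g^*$.
\end{itemize}
For data $X_0\sim\pi$, set $b=\psi(X_0)$, draw $\xi\sim N(0,I_D)$ independently, and define
\[
Z_t=\alpha b+\sigma\xi,\qquad X_t=\varphi(Z_t),\qquad \alpha=e^{-t/2},\quad \sigma=\sqrt{1-e^{-t}}.
\]
These have the marginals of the forward diffusion in \cite{MHV}. We write $\pi_t$ for the law of $X_t$.

\subsection{Training objective}

We train a single time-dependent vector field $f$ on $\M$, with the objective
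\begin{equation}\label{eq:loss}
\mathcal L(f)=\int\E\big[|f(X_t,t)|^2-2\langle f(X_t,t),u_t\rangle\big]\,dt,\qquad u_t=D\varphi(Z_t)\,(Z_t-\xi/\sigma).
\end{equation}
This is least squares with the constant term dropped. The minimizer is $f^\star(x,t)=\E[u_t\mid X_t=x]$, and $\mathcal L(f)-\mathcal L(f^\star)=\int\E|f-f^\star|^2dt$. On spheres and flag manifolds, $u_t$ is the tangential part of the drift target of \cite{MHV}, because $D\varphi(z)z=0$ and their It\^o term is normal. On torus factors, $u_t$ differs from their target by the term $Z_t$. Training therefore remains simulation-free, with no increase in the cost per iteration.

\subsection{Sampling algorithm and theoretical guarantees}

\paragraph{Time and frames.} We reparametrize time by $s=\log(\alpha^2/\sigma^2)$, so that $|ds|=dt/\sigma^2$. A subscript $s$ refers to this clock, and $p_s$ is the density of $X_s$ with respect to the invariant probability measure. Differentiating with $b$ and $\xi$ fixed gives
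\begin{equation}\label{eq:zdot}
\dot Z_s=\tfrac\sigma2(\alpha\sigma b-\alpha^2\xi)=\tfrac{\sigma^2}2(Z_s-\xi/\sigma).
\end{equation}
Set $v_s=\sigma^2f^\star/2$, and $\hat v_s=\sigma^2\hat f/2$ for a trained model $\hat f$.

Fix an $\mathrm{Ad}(K)$-invariant splitting $\mathfrak g=\mathfrak k\oplus\m$ of the Lie algebra. A \emph{frame} at $x$ is any $g\in G$ with $go=x$. It identifies $\mathcal T_x\M$ with $\m$. Thus functions on $\M$ become functions on $G$, and vector fields become $K$-equivariant maps $G\to\m$. We write $Ay=\frac{d}{dt}e^{tA}y|_{t=0}$, and $\bar g,\bar A$ for the linear parts of $g$ and $A$.

\begin{assumption}[\bf Conditional Jacobian moment]\label{ass}
There are a number $L\ge R$ and $\mathrm{Ad}(K)$-invariant Euclidean norms $\|\cdot\|_s$ on $\mathfrak g$, continuous in $s$ and with $\mathfrak k\perp\m$, such that the following hold for every $s$. Here $g$ is a frame at $X_s$ and $y=g^{-1}Z_s$.
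\begin{enumerate}
\item[(i)] $\|[A,B]\|_s\le\|A\|_s\|B\|_s$ and $\|\bar A\|_\op\le\|A\|_s$. Also $\|A\|_s\le2\|A\|_{s'}$ when $|s-s'|\le1$.
\item[(ii)] $\Theta:=\sup_{\|A\|_s\le1}\big(|Ay|/\sigma+|\bar A\bar g^{-1}\xi|\big)$ satisfies $\E e^{\Theta^2}\le2$.
\item[(iii)] $W:=\|D\varphi(Z_s)\dot Z_s\|_s+\sigma\sup_{|z|\le1}\|D\varphi(Z_s)z\|_s$ satisfies
\[
\big\|\,\E[W^{3/2}\mid X_s,b]^{2/3}\big\|_{L^q}\le Lq^2\qquad\text{for all }q\ge2 .
\]
\end{enumerate}
\end{assumption}

Conditions (i) and (ii) only fix units, as they hold for any sufficiently large multiple of $|\cdot|/\sigma$ with $|\cdot|$ bi-invariant. Condition (iii) involves no second derivative of $\varphi$, and it allows $D\varphi(Z_s)$ to have infinite variance.

\paragraph{Theoretical guarantees.} Given $\epsilon,t_0\in(0,\frac12]$, let $s_0=2\log\epsilon$ and $s_1=-\log(e^{t_0}-1)$. These correspond to the times $T=\log(1+\epsilon^{-2})$ and $t_0$. The notation $\tilde O$ hides a fixed power of $\log\frac{RL}{\epsilon t_0}$.

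\begin{theorem}[\bf Accuracy and runtime of the sampler]\label{thm:main}
Let $\pi$ be any distribution on $\M$ for which Assumption \ref{ass} holds. Let $\hat f$ be any measurable model with
\begin{equation}\label{eq:err}
\int_{s_0-1}^{s_1+1}\E\|\hat v_s(X_s)-v_s(X_s)\|_s^2\,ds\le\epsilon^2 .
\end{equation}
Then Algorithm 1 makes $\tilde O(RL)$ evaluations of $\hat f$, and its output law $\nu$ satisfies
\[
\|\nu-\pi_{t_0}\|_\TV\le\tilde O(R\epsilon).
\]
\end{theorem}

On the manifolds of \cite{MHV}, the assumption holds for every $\pi$ (Lemma \ref{lem:verify}).

\begin{corollary}\label{cor}
Let $\pi$ be any distribution on the torus, the sphere, $\mathrm{SO}(n)$ or $\mathrm{U}(n)$, with $\varphi,\psi$ as above. Suppose $\mathcal L(\hat f)-\mathcal L(f^\star)\le\epsilon^2$, where \eqref{eq:loss} uses the standard metric and $t\in[t_0/3,T+1]$. Then Algorithm 1 samples $\pi_{t_0}$ with the error and evaluation count in Table \ref{tab}.

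Suppose also that $\pi$ has a density of bounded variation $V=\int|\nabla\pi|$ in the coordinates above, with $V$ summed over sign patterns for $\mathrm{SO}(n)$. Then for $t_0=\epsilon^2/(\mathrm{poly}(d)(1+V)^2)$, the same bounds hold with $\pi$ in place of $\pi_{t_0}$. On $\mathrm{SO}(n)$, the output phases are rounded to $\{0,\pi\}$.
\end{corollary}

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{Total variation error}&\multicolumn{2}{c}{Model evaluations}\\
&\cite{MHV}&This paper&\cite{MHV}&This paper\\
\midrule
Torus&$d^6\epsilon$&$d^{1/2}\epsilon$&$d^4$&$d$\\
Sphere&$d^6\epsilon$&$d\,\epsilon$&$d^4$&$d$\\
$\mathrm{SO}(n)$, $\mathrm{U}(n)$&$d^9\epsilon$&$d^{3/4}\epsilon$&$d^{5.5}$&$d^{3/2}$\\
Polytope boundary&open&$d\,\epsilon$&open&$d$\\
\bottomrule
\end{tabular}
\caption{Sampling guarantees for projected diffusion models, up to logarithmic factors.}\label{tab}
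\end{table}

\paragraph{Comparison with prior work.}
The proof in \cite{MHV} uses pointwise error at most $\epsilon$ for both drift and covariance. Our mean-square condition is weaker, up to a factor $\sqrt{T+1}$. Their theorem is stated for $\pi$ itself. Some regularity or early stopping is necessary, however, since a sampler whose output has a density is at distance one from a point mass.

Xu et al.\ \cite{Xu} analyze heat-kernel scores. They have no dimension factor on the score error, but use $\mathrm{poly}(d,1/t_0)/\epsilon^2$ steps. Guan, Balasubramanian and Ma \cite{GBM} analyze Riemannian flow matching. On the sphere they use $O(d^2/\epsilon)$ steps at a fixed stopping time, assuming a smooth positive data density and uniform accuracy of both the model and its derivative.

For a Euclidean score, $\tilde O(d)$ evaluations suffice \cite{CCDR}, and the optimal count is $\tilde\Theta(\sqrt d)$ \cite{XP,CCCLWZ,WZ}. We do not reach that count. Those results would require a different model, namely the score of $Z_t$ on all of $\R^D$. They do not apply to models on $\M$ trained through a projection, and we know of no earlier improvement on \cite{MHV} for such models.

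\paragraph{Extension beyond symmetric manifolds.}
Flag manifolds are already non-symmetric in general. For the polytope example of \cite[Appendix D]{MHV}, let $\mathcal C\subset\R^{d+1}$ be any convex body containing the unit ball. Let $\varphi(z)$ be the point of $\partial\mathcal C$ on the ray through $z$, and let $\psi(x)=x/|x|$. The radial map $\partial\mathcal C\to\mathbb S_d$ is a $1$-Lipschitz bijection with Lipschitz inverse. It sends $X_t$ to the forward diffusion on the sphere. Since $u_t$ has no It\^o term, the chain rule shows that this map also sends $f^\star$ to the spherical minimizer, and it does not increase the excess loss. Sampling on the sphere and mapping back gives the last row of Table \ref{tab}, with no dependence on the shape of $\mathcal C$.

\section{Derivation of the sampling algorithm}

The field $v_s$ is the conditional mean velocity of the curve $s\mapsto\varphi(Z_s)$. As in flow matching \cite{CL}, its flow transports $p_s$. A small error in the field does not by itself control the total variation error of an ODE \cite{LDG}, and the usual remedy is a corrector based on the score \cite{PF}. We do not have the score of $p_s$. Instead, we estimate $v_s$ at a point by querying $\hat v$ along a random space-time line through it and interpolating. This adapts the self-correction of polynomials \cite{BF}. We pass these estimates to Picard collocation \cite{LSV,GCS}, and add noise after each step.

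\paragraph{Parameters.} Let $c_0$ be a small and $C_0$ a large absolute constant, chosen in this order. Let $k$ be the least even integer above $C_0\log\frac{RL}{\epsilon t_0}$, and set
\[
a=\frac{c_0}k,\qquad r=\frac a{kR},\qquad \bar L=3k^2L,\qquad h\le\frac r{k^4\bar L},\qquad \eta=\sqrt{hr\epsilon},
\]
taking the largest such $h$ for which $(s_1-s_0)/h$ is an integer. Then $hR^2\le a$ and $\eta\le r$.

Let $\theta_i=\cos\frac{(2i-1)\pi}{2k}$, $i\in[k]$, and let $c_i$ be the weights with $\sum_ic_iP(\theta_i)=P(0)$ for all polynomials $P$ of degree less than $k$. Then $|\theta_i|\ge1/k$, and $\sum_i|c_i|\le k$ by the Lebesgue constant of Chebyshev nodes.

Let $\tau_j,\omega_j$, $j\in[k]$, be the Gauss--Legendre nodes and weights on $[0,h]$. This rule is exact up to degree $2k-1$. Let $\ell_j$ be the Lagrange polynomials of these nodes, and put $I_j(\tau)=\int_0^\tau\ell_j$. Since $\int_0^h\ell_j^2=I_j(h)=\omega_j$, Cauchy--Schwarz gives $\sum_j|I_j(\tau)|\le h\sqrt k$ on $[0,h]$.

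\paragraph{Algorithm 1 (Sampling).} Start from $x=\varphi(\xi)$ with $\xi\sim N(0,I_D)$. For $s=s_0,s_0+h,\dots,s_1-h$, perform the steps below, and finally output $x$. Within a step, norms and Gaussians on $\m$ refer to $\|\cdot\|_s$, and $\clip$ is the projection onto the ball of radius $\bar L$.
\begin{enumerate}
\item Choose a frame $g$ at $x$, and set $w^0_j=0$ for $j\in[k]$.
\item For $l=0,\dots,k$: for each $j$, draw fresh $A\sim N(0,r^2I_\m)$ and $\zeta\sim\mathrm{Unif}[-1,1]$, and set
\[
Y^l_j=J(w^l_j)^{-1}\sum_{i}c_i\clip\Big(\hat v_{s+\tau_j+\theta_ih\zeta}\big(ge^{w^l_j}e^{\theta_iA}\big)\Big).
\]
Then set $w^{l+1}_i=\sum_jI_j(\tau_i)Y^l_j$ for $i\in[k]$.
\item Set $\hat w=\sum_j\omega_jY^k_j$, draw $B\sim N(0,\eta^2I_\m)$, and update $x\leftarrow ge^{\hat w}e^Bo$.
\end{enumerate}
Here $J(w)=P_\m\tilde J(w)|_\m$, where $\tilde J(w)=(1-e^{-\ad w})/\ad w$ and $P_\m$ is the projection onto $\m$. It is the differential of $w\mapsto ge^wo$, written in the frame $ge^w$. By $K$-invariance, the law of the update does not depend on the choice of $g$.

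As in \cite{MHV}, we treat exponential maps as exact operations. The arithmetic per model evaluation is $\tilde O(d)$ on the torus and on the sphere, where $e^w$ is a plane rotation and $J$ is explicit. On the matrix groups it is $\tilde O(1)$ products of $n\times n$ matrices, or $\tilde O(d^{1.19})$ operations, by truncating power series.

\section{Overview of proof of sampling guarantees (Theorem \ref{thm:main})}

We bound the error of one step started from the true marginal $p_s$, and then add these errors.

\smallskip\noindent\textbf{Analyticity despite singularities.} Moving $x$ by a group element moves the fiber $\varphi^{-1}(x)$ rigidly. Differentiating in $x$ therefore acts on the Gaussian weight and never on $D\varphi$. This gives analyticity at scale $r\approx1/R$ in every direction, and along a Gaussian vector $A$ of length about $r\sqrt d$ (Lemma \ref{lem:an}). Local analyticity of Euclidean scores is also used in \cite{CCCLWZ,WZ}, and \cite{WZ} interpolates along Gaussian perturbations.

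\smallskip\noindent\textbf{Linear dependence on $\epsilon$.} The mean error of our estimator is a Gaussian smoothing of $\hat v-v$. It costs $h\epsilon/r$ per step, by a divergence bound of the kind used in \cite{LDG,GBM}. The centered part enters only at second order and costs $(h\epsilon/\eta)^2$. The added noise is symmetric, so it costs $(\eta/r)^2$. The three terms agree when $\eta^2=hr\epsilon$.

\smallskip\noindent\textbf{Handling $\mathrm{SO}(n)$.} For real matrices the density of an eigenvalue gap vanishes only linearly at zero. Its inverse square, which enters the covariance of $X_t$, thus has infinite mean. We use an exponent just below two, at a logarithmic cost (Lemma \ref{lem:gap}).

\section{Full proof of Theorem \ref{thm:main} and Corollary \ref{cor}}

Constants $C,c>0$ are absolute and do not depend on $C_0$. We write $\lesssim$ for an inequality up to a factor $Ck^C$. A quantity is \emph{negligible}, written $\negl$, if it is at most $(kRL/(\epsilon t_0))^Ce^{-ck}$. This property is preserved under square roots and under multiplication by fixed powers of $\bar L,1/h,1/r,1/\eta$.

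In Sections \ref{sec:an}--\ref{sec:step}, we fix a step $[s,s+h]$ and write $\|\cdot\|=\|\cdot\|_s$. At times within distance one of $s$, using this norm changes $\Theta$ and $W$ by at most a factor of two. Frames are uniformly random, and integrals over $g$ use Haar probability measure on $G_0\times\mathbb T_m$. We write $D_BH(g)=\frac d{dt}H(ge^{tB})|_{t=0}$.

\subsection{The ideal flow and its local analyticity}\label{sec:an}

By equivariance, $\varphi$ is a submersion with $G$-invariant normal Jacobian. The coarea formula gives a $K$-invariant measure $\mu$ on $\varphi^{-1}(o)$ such that
\begin{equation}\label{eq:fiber}
p_s(g)=\E_b\!\int q_s(gy\mid b)\,d\mu(y),\qquad (p_sv_s)(g)=\E_b\!\int q_s(gy\mid b)\,D\varphi(y)\bar g^{-1}\dot Z_s\,d\mu(y).
\end{equation}
Here $q_s(\cdot\mid b)$ is the density of $N(\alpha b,\sigma^2I)$, and $\dot Z_s$ is evaluated at $Z_s=gy$.

By (iii), $D\varphi(Z_{s'})$ is integrable for $s'<s$, and $Z_{s'}$ has heavier Gaussian tails than $Z_s$. Dominated convergence then shows that $p_s>0$ and $v_s$ are smooth in $(s,g)$. For fixed $b$, the values of $\xi$ for which $s\mapsto Z_s$ meets $\Sigma$ form a locally Lipschitz image of $\Sigma\times\R$, which is Lebesgue null. We may therefore differentiate $\E F(\varphi(Z_s))$ for smooth $F$, which gives $\partial_sp_s+\dv(p_sv_s)=0$. Hence the flow $\Phi_{s,s'}$ of $v$ on the compact manifold $\M$ carries $p_s$ to $p_{s'}$. Differentiating \eqref{eq:fiber} also gives $\|\nabla\log p_s\|\le\E[|\xi|\Theta\mid X_s]$, so
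\begin{equation}\label{eq:fisher}
\|\nabla\log p_{s'}\|_{L^2(p_{s'})}\le CR\qquad(|s'-s|\le1).
\end{equation}

\begin{lemma}[\bf Analyticity along random lines]\label{lem:an}
Let $|s'-s|\le1$, and draw $g\sim p_{s'}$ and $A\sim N(0,r^2I_\m)$ independently. With probability at least $1-5e^{-k}$, the functions
\[
p_{s'+\tau}(ge^we^{\theta A})/p_{s'}(g)\qquad\text{and}\qquad v_{s'+\tau}(ge^we^{\theta A})
\]
extend holomorphically to $|\tau|<8h$, $\|w\|<r$, $|\theta|<8$, where $w\in\m\otimes\mathbb C$. On this domain, the first is within $1/10$ of $1$, and the second has norm at most $\bar L$.
\end{lemma}

\begin{proof}
We may assume $\|A\|\le a$, which fails with probability at most $e^{-k}$. Express $b,\xi,\dot Z$ in the frame $g$, that is, multiply them by $\bar g^{-1}$. Let $\alpha,\sigma$ refer to time $s'$ and $\alpha',\sigma'$ to time $s'+\tau$. Then $|\sigma'/\sigma-1|\le Ch$ and $|\alpha'-\alpha|\le Ch\sigma$. Put $\hat\Theta=1+\Theta+(|\xi|-2R)_+$. Then $|\xi|\le2R\hat\Theta$ and $\E e^{c\hat\Theta^2}\le2$.

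\emph{Step 1: The change in the Gaussian weight.} Set $\kappa=e^we^{\theta A}$ and $\Delta=(\kappa y-y)/\sigma$. At time $s'+\tau$ and point $g\kappa y$, the noise is
\[
\xi'=\frac\sigma{\sigma'}\Big(\xi+\Delta-\frac{\alpha'-\alpha}\sigma b\Big)=\xi+\Delta+O(hR\hat\Theta).
\]
The weight in \eqref{eq:fiber} is multiplied by $\Xi=(\sigma/\sigma')^D\exp(-\frac12\xi'\cdot\xi'+\frac12\xi\cdot\xi)$, where the dot product is bilinear. We have
\[
\sigma\Delta=\int_0^1e^{t\bar w}\,wy\,dt+e^{\bar w}\int_0^1e^{t\theta\bar A}\,\theta Ay\,dt,
\]
so $|\Delta|\le Ca\Theta$. In $\xi\cdot\Delta$, dropping the first integral and the factor $e^{\bar w}$ costs at most $Cr|\xi|\Theta\le Ca\hat\Theta^2$. Since $\bar A$ is skew and $|(e^{-t\theta\bar A}-I)\xi|\le Ca\Theta$, dropping the factor $e^{t\theta\bar A}$ costs at most $Ca^2\Theta^2$. What remains is $\theta\,\xi\cdot Ay/\sigma$.

The linear form $A\mapsto\xi\cdot Ay/\sigma$ has norm at most $|\xi|\Theta$. Let $N$ be the component of $A/r$ in its direction. Then $N$ is standard normal, and $r|N|\le\|A\|\le a$. Consequently,
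\[
|\xi\cdot Ay|/\sigma\le(2R+\hat\Theta)\hat\Theta\, r|N|\le2a\hat\Theta|N|+a\hat\Theta^2 .
\]
Using $hR^2\le a$ for the terms involving $\tau$, we obtain, uniformly on the domain,
\[
|\log\Xi|\le\Gamma:=C_1a(\hat\Theta^2+N^2),
\]
where $C_1$ does not depend on $c_0$.

\emph{Step 2: The change in the velocity.} In the frame $g\kappa$, the velocity in \eqref{eq:fiber} is $u'=D\varphi(y)\bar\kappa^{-1}\dot Z'$, with $\dot Z'=\frac{\sigma'}2(\alpha'\sigma'b-\alpha'^2\xi')$. Step 1 gives $|\dot Z'-\dot Z|\le C\sigma a\hat\Theta$. The second form of \eqref{eq:zdot} and the inequality $|\bar By|\le|By|$ give $|\bar B\dot Z|\le\sigma\Theta\|B\|$ for $B\in\mathfrak g$. Hence $|\bar\kappa^{-1}\dot Z'-\dot Z|\le C\sigma a\hat\Theta$. After increasing $C_1$, we get $\|u'\|\le We^\Gamma$.

\emph{Step 3: Conditioning.} Write $\E'=\E[\,\cdot\mid g,A]$. The two functions in the lemma are $\E'\Xi$ and $\E'[\Xi u']/\E'\Xi$. For small $c_0$ we have $\E e^{100k\Gamma}\le2$. By Markov's inequality, $\E'e^{100k\Gamma}\le e^k$ except with probability $2e^{-k}$, and then $\E'e^{100\Gamma}\le e$ by Jensen's inequality. Likewise, (iii) with $q=k$ gives $(\E'W^{3/2})^{2/3}\le eLk^2$ except with probability $e^{-k}$. On these events,
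\[
|\E'\Xi-1|\le e^{0.01}-1,\qquad \E'\|\Xi u'\|\le(\E'e^{6\Gamma})^{1/3}(\E'W^{3/2})^{2/3}\le e^{1.02}Lk^2 .
\]
This gives both bounds. Holomorphy follows by domination.
\end{proof}

We will also use the lemma to change measure. Let $s',s''\in[s-h,s+2h]$, $\theta\in[-1,1]$ and $g\sim p_{s'}$. On the event $\Omega$ of Lemma \ref{lem:an}, we have $p_{s'}(g)\le2p_{s''}(ge^{\theta A})$. By right invariance of Haar measure, every $Q\ge0$ satisfies
\begin{equation}\label{eq:change}
\E\big[1_\Omega\,Q(ge^{\theta A},A)\big]\le2\,\E\,Q(g'',A),\qquad g''\sim p_{s''}\text{ independent of }A .
\end{equation}

\subsection{Smoothing the error of the model}

Fix a smooth radial cutoff $\chi:\m\to[0,1]$ that equals $1$ for $\|A\|\le\frac1{10}$ and $0$ for $\|A\|\ge\frac15$. For $0<\rho\le r$, define
\[
S_\rho H(g)=\E[\chi(A)H(ge^A)],\qquad A\sim N(0,\rho^2I_\m).
\]
This operator maps functions to functions and vector fields to vector fields, and it is self-adjoint for Haar measure. The probability that $\chi(A)\ne1$ is at most $e^{-2k}$.

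\begin{lemma}[\bf Integration by parts]\label{lem:ibp}
For $B\in\mathfrak g$ with $\|B\|\le1$, the following hold.
\begin{enumerate}
\item[(a)] If $F:\M\to[0,1]$ is measurable, then $|D_BS_\rho F|\le C/\rho$ and $|D_B^2S_\rho F|\le C/\rho^2$.
\item[(b)] If $H$ is a bounded measurable function or vector field, then
\[
\|D_BS_\rho H\|\le C\sqrt k\,\rho^{-1}\big(S_\rho\|H\|+e^{-k}\|H\|_\infty\big).
\]
\item[(c)] There is $\delta_\rho:\m\to\m$ with $\E\langle B,\delta_\rho(A)\rangle^2\le C/\rho^2$ such that $S_\rho\nabla H(g)=\E[H(ge^A)\delta_\rho(A)]$ for every smooth function $H$ on $\M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U:\m\to\m$ be smooth and supported in the unit ball, with $U,DU,D^2U$ bounded by $C$ in operator norm. Put $\delta(U)=\langle A,U\rangle/\rho^2-\dv U$. Gaussian integration by parts gives $\E[\partial_UH]=\E[H\delta(U)]$, so $\delta(U)$ has mean zero. It is Lipschitz with constant $C(\rho^{-2}+d)\le C\rho^{-2}$. Gaussian concentration therefore gives
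\begin{equation}\label{eq:subg}
\mathbb P(|\delta(U)|>C\lambda/\rho)\le2e^{-\lambda^2}.
\end{equation}
By (i), the maps $\tilde J$ and $J^{-1}$ and their first two derivatives are bounded by $C$ on $\|A\|\le\frac12$. In particular, $A\mapsto ge^Ao$ is a local diffeomorphism there. So $S_\rho$ has a smooth kernel, and it suffices to prove the identities below for smooth inputs.

Take $U(A)=J(A)^{-1}P_\m e^{-\ad A}B$, cut off smoothly between radii $\frac14$ and $\frac12$. On the support of $\chi$, we have $e^{-\ad A}B=\tilde J(A)U(A)+Y(A)$, where $Y(A)\in\mathfrak k$ and $\|Y(A)\|\le C$. Hence
\[
\tfrac d{dt}H(ge^{tB}e^A)\big|_{t=0}=\partial_U[H(ge^A)]+(D_YH)(ge^A).
\]
The last term is $0$ for functions and $-[Y,H]$ for vector fields. Thus
\[
D_BS_\rho H=\E[H(ge^A)\delta(\chi U)]+O(S_\rho\|H\|).
\]
To obtain (b), split off the event that $\chi(A)\neq1$ or $|\delta(\chi U)|>C\sqrt k/\rho$, and bound its contribution by \eqref{eq:subg} and Cauchy--Schwarz.

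For a function $F$, the same identity gives the first bound in (a). Applying it again gives
\[
D_B^2S_\rho F=\E\big[F(ge^A)\big(\delta(\chi U)\delta(U)-\partial_U\delta(\chi U)\big)\big]=O(\rho^{-2}).
\]
For (c), define $\langle B,\delta_\rho\rangle=\delta(\chi J^{-1}B)$ for $B\in\m$, and note that $\partial_{J^{-1}B}[H(ge^A)]=(D_BH)(ge^A)$.
\end{proof}

Let $e_{s'}=\clip\hat v_{s'}-\clip v_{s'}$. Then $\|e_{s'}\|\le\min(2\bar L,\|\hat v_{s'}-v_{s'}\|)$. With $s_{ij}=s+\tau_j+\theta_ih\zeta$ and $\rho_i=|\theta_i|r\ge r/k$, define
\[
\epsilon_s^2=\frac1h\int_{s-h}^{s+2h}\|e_{s'}\|^2_{L^2(p_{s'})}ds',\qquad
\bar e_j=\sum_ic_i\,\E_\zeta S_{\rho_i}e_{s_{ij}},\qquad
\e^2=\sum_{i,j}\E_\zeta S_{\rho_i}\|e_{s_{ij}}\|^2 .
\]

\begin{lemma}[\bf Size and divergence of the smoothed error]\label{lem:div}
We have $\E_{p_s}\e^2\lesssim\epsilon_s^2+\negl$ and $\|\dv(p_{s+\tau_j}\bar e_j)\|_{L^1}\lesssim\epsilon_s/r+\negl$.
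\end{lemma}

\begin{proof}
Let $s',s''\in[s-h,s+2h]$, and write $p=p_{s'}$, $e=e_{s''}$, $S=S_{\rho_i}$ and $E=\|e\|_{L^2(p_{s''})}$. By \eqref{eq:change}, $\int p\,S\|e\|^2\le2E^2+\negl$. The time $s_{ij}$ has density at most $k/h$ on $[s-h,s+2h]$. Averaging over $s''=s_{ij}$ proves the first claim.

For the second, let $Q$ be smooth with $|Q|\le1$. By self-adjointness,
\[
\int p\langle\nabla Q,Se\rangle=\int\langle S\nabla(pQ),e\rangle-\int Q\langle\nabla p,Se\rangle .
\]
The last term is at most $CRE+\negl$, by \eqref{eq:fisher} and Cauchy--Schwarz. By Lemma \ref{lem:ibp}(c) and right invariance, the first term on the right equals
\[
\E\big[Q(g)\,\langle e(g\exp(-A)),\delta_{\rho_i}(A)\rangle\big],\qquad g\sim p,\quad A\sim N(0,\rho_i^2I_\m).
\]
On $\Omega$, inequality \eqref{eq:change} makes the argument of $e$ independent of $A$, so this part is at most $CE/\rho_i$. The remainder is negligible by Cauchy--Schwarz, since $\|e\|\le2\bar L$ and $\E\|\delta_{\rho_i}\|^2\le Cd/\rho_i^2$. Now use $R\le1/r$, average over $\zeta$, sum over $i$, and take the supremum over $Q$.
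\end{proof}

\subsection{Error of one step}\label{sec:step}

Call $g$ \emph{good} if the event of Lemma \ref{lem:an}, with $s'=s$, has conditional probability at least $1-e^{-k/2}$ given $g$. A frame $g\sim p_s$ is good except with probability $5e^{-k/2}$.

Fix a good $g$. In the chart $w\mapsto ge^wo$, the ideal flow solves $w'=V(\tau,w)$, where
\[
V(\tau,w)=J(w)^{-1}v_{s+\tau}(ge^w).
\]
This field is holomorphic and bounded by $2\bar L$ for $|\tau|<8h$, $\|w\|<r$. On $\|w\|\le r/2$, Cauchy's estimates give
\begin{equation}\label{eq:cauchy}
\|D_wV\|\le\frac{C\bar L}r\le\frac1{2h\sqrt k},\qquad\|D_w^2V\|\le\frac{C\bar L}{r^2}\le\frac1{hr}.
\end{equation}
Let $w^*(\tau)$ be the solution with $w^*(0)=0$, and put $w_j^*=w^*(\tau_j)$. On $|\tau|\le4h$, this solution is holomorphic and has norm at most $8h\bar L$.

Let $\mathcal B$ be the real ball of radius $r/k^2$. It contains $w^*([0,h])$. It also contains every $w^l_j$ and $\hat w$, because $\|Y_j^l\|\le2k\bar L$. Let $\Psi_\tau$ be the flow of $V$ from time $\tau\in[0,h]$ to time $h$. By \eqref{eq:cauchy} and the variational equations, $\|D\Psi_\tau\|\le C$ and $\|D^2\Psi_\tau\|\le C/r$ on $\mathcal B$. The matrix $\Lambda(\tau)=D\Psi_\tau(w^*(\tau))$ solves
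\[
\Lambda'=-\Lambda\,D_wV(\tau,w^*),\qquad\Lambda(h)=I,
\]
so it is holomorphic and bounded by $C$ on $|\tau|\le4h$.

Apply Lemma \ref{lem:ibp}(b) to $H=\|e_{s_{ij}}\|^2$ and use Gr\"onwall's inequality along $t\mapsto ge^{tw}$. For $w\in\mathcal B$ the exponent is at most $Ck^{-1/2}$, so $\e(ge^w)\le2\e(g)+\negl$. From now on, $\e$ denotes $\e(g)$ plus a negligible constant large enough to absorb the negligible terms below. Let $\bar V_j(w)=J(w)^{-1}\bar e_j(ge^w)$ be the field $\bar e_j$ in the chart. A second application of Lemma \ref{lem:ibp}(b) gives
\begin{equation}\label{eq:vbar}
\|\bar V_j\|\lesssim\e,\qquad\|D\bar V_j\|\lesssim\e/r\qquad\text{on }\mathcal B .
\end{equation}

\begin{lemma}[\bf Mean and variance of the integrator]\label{lem:mv}
Conditionally on a good $g$,
\[
\E\|\hat w-w^*(h)\|^2\lesssim h^2\e^2,\qquad
\Big\|\E\hat w-w^*(h)-\sum_j\omega_j\Lambda(\tau_j)\bar V_j(w_j^*)\Big\|\lesssim\frac{h^2\e^2}r .
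\]
\end{lemma}

\begin{proof}
\emph{Step 1: One estimate.} In $Y_j^l$, write $\clip\hat v=\clip v+e$. Except with probability $e^{-k/2}$, the fresh vector $A$ satisfies Lemma \ref{lem:an}, uniformly in $w$. Then $\theta\mapsto v_{s+\tau_j+\theta h\zeta}(ge^{w^l_j}e^{\theta A})$ is holomorphic and bounded by $\bar L$ on $|\theta|\le4$. On $[-1,1]$ it is not clipped, and it is within $2\bar L4^{-k}$ of a polynomial of degree less than $k$. Interpolation thus recovers its value at $0$ up to a negligible error. Hence $N_j^l=Y_j^l-V(\tau_j,w_j^l)$ satisfies
\begin{equation}\label{eq:noise}
\E[N_j^l\mid w^l]=\bar V_j(w_j^l)+\negl,\qquad\E[\|N_j^l\|^2\mid w^l]\lesssim\e^2 .
\end{equation}

\emph{Step 2: Second moments.} Taylor approximation of $(w^*)'$ similarly gives
\begin{equation}\label{eq:cons}
w^*(\tau)=\sum_jI_j(\tau)V(\tau_j,w_j^*)+\negl\qquad(0\le\tau\le h).
\end{equation}
Let $x_l=\max_j\|w_j^l-w_j^*\|_{L^2}$. Subtracting \eqref{eq:cons} from the iteration, and using \eqref{eq:cauchy} and \eqref{eq:noise}, gives $x_{l+1}\le x_l/2+\tilde O(h\e)$. So $x_l\lesssim h\e$ for $l\ge k/2$. The same subtraction at $\tau=h$ proves the first claim.

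\emph{Step 3: Means.} Put $\mu_j^l=\E w_j^l-w_j^*$ and $B_j=D_wV(\tau_j,w_j^*)$. For $l\ge k/2$, Taylor's theorem and \eqref{eq:cauchy}--\eqref{eq:noise} give
\begin{equation}\label{eq:mean}
\E Y_j^l-V(\tau_j,w_j^*)=B_j\mu_j^l+\bar V_j(w_j^*)+\tilde O(h\e^2/r).
\end{equation}
Thus $\mu^{l+1}$ is, up to $\tilde O(h^2\e^2/r)$, the image of $\mu^l$ under a fixed affine map that contracts the maximum norm by $\frac12$. It follows that $\max_j\|\mu_j^{k+1}-\mu_j^k\|\lesssim h^2\e^2/r$.

Consider $z(\tau)=\sum_jI_j(\tau)(\E Y_j^k-V(\tau_j,w_j^*))$, a polynomial of degree at most $k$ with $z(0)=0$. By \eqref{eq:cons}, $z(\tau_j)=\mu_j^{k+1}+\negl$ and $z(h)=\E\hat w-w^*(h)+\negl$. So \eqref{eq:mean} becomes
\[
z'(\tau_j)-B_jz(\tau_j)=\bar V_j(w_j^*)+\tilde O(h\e^2/r).
\]
Replacing $\Lambda$ by its Taylor polynomial of degree $k$ changes $(\Lambda z)'$ negligibly on $[0,h]$, and makes it a polynomial of degree at most $2k-1$. Gauss quadrature therefore gives
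\[
z(h)=\int_0^h(\Lambda z)'\,d\tau=\sum_j\omega_j\Lambda(\tau_j)\big(z'(\tau_j)-B_jz(\tau_j)\big)+\negl,
\]
which proves the second claim.
\end{proof}

\begin{lemma}[\bf One-step total variation bound]\label{lem:tv}
Let $\mathcal K_s$ be the transition kernel of the step starting at time $s$. Then
\[
\|p_s\mathcal K_s-p_{s+h}\|_\TV\lesssim\frac{h\epsilon_s}r+\frac{h^2\epsilon_s^2}{\eta^2}+\frac{\eta^2}{r^2}+\negl .
\]
\end{lemma}

\begin{proof}
Let $F:\M\to[0,1]$ be measurable, and put $\tilde F=S_\eta F$. The mean of $F$ after the step is $\E\tilde F(ge^{\hat w})+\negl$. By Lemma \ref{lem:ibp}(a), the function $\phi(w)=\tilde F(ge^w)$ satisfies $\|D\phi\|\le C/\eta$ and $\|D^2\phi\|\le C/\eta^2$ on $\|w\|\le r$. For good $g$, Lemma \ref{lem:mv} and $\eta\le r$ give
\[
\E[\phi(\hat w)\mid g]=\phi(w^*(h))+\sum_j\omega_j\,D\phi(w^*(h))\Lambda(\tau_j)\bar V_j(w_j^*)+\tilde O(h^2\e^2/\eta^2).
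\]
We rewrite the linear terms using globally defined maps. Let $T_j$ be the time-$\omega_j$ flow of the smooth field $\bar e_j$ on $\M$. Put $x=go$, $x_j=\Phi_{s,s+\tau_j}(x)$ and $Q_j=\tilde F\circ\Phi_{s+\tau_j,s+h}$. In the chart, $Q_j=\phi\circ\Psi_{\tau_j}$. Since $\|\bar e_j\|\le2k\bar L$, the flow of $\bar e_j$ from $w_j^*$ stays in $\mathcal B$. By \eqref{eq:vbar}, it ends at $w_j^*+\omega_j\bar V_j(w_j^*)+\tilde O(h^2\e^2/r)$. Taylor's theorem now yields
\[
\E[\tilde F(ge^{\hat w})\mid g]=\tilde F(\Phi_{s,s+h}(x))+\sum_j\big(Q_j(T_jx_j)-Q_j(x_j)\big)+\tilde O(h^2\e^2/\eta^2).
\]
The functions $\tilde F$ and $Q_j$ take values in $[0,1]$, so frames that are not good contribute negligibly when we average over $g\sim p_s$. Under this average, $x_j\sim p_{s+\tau_j}$ and $\Phi_{s,s+h}(x)\sim p_{s+h}$.

For the flow $T^t$ of a smooth field $u$, we have $\frac d{dt}\int(Q\circ T^t)p=-\int(Q\circ T^t)\dv(pu)$. The $j$th summand therefore has mean at most $\omega_j\|\dv(p_{s+\tau_j}\bar e_j)\|_{L^1}$ in absolute value. By Lemma \ref{lem:div},
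\[
\Big|\E\tilde F(ge^{\hat w})-\int\tilde Fp_{s+h}\Big|\lesssim\frac{h\epsilon_s}r+\frac{h^2\epsilon_s^2}{\eta^2}+\negl .
\]
It remains to compare $\int\tilde Fp$ with $\int Fp$, where $p=p_{s+h}$. Adding the noise turns $p$ into
\[
\tilde p(g)=\tfrac12\E[p(ge^{\theta A})+p(ge^{-\theta A})],\qquad\theta=\eta/r,\quad A\sim N(0,r^2I_\m).
\]
On the event of Lemma \ref{lem:an} at time $s+h$, the linear terms in $\theta$ cancel, and Cauchy's estimate shows that the bracket is at least $2(1-C\theta^2)p(g)$. Off this event, the bracket is nonnegative. So $\int(p-\tilde p)_+\le C\eta^2/r^2+5e^{-k}$.
\end{proof}

\subsection{Completing the proof of Theorem \ref{thm:main}}

\paragraph{Bounding the accuracy.} At time $s_0$ we have $\alpha\le\epsilon$. The KL divergence of $N(\alpha b,\sigma^2I)$ from $N(0,I)$ is then at most $C\alpha^2R^2$, so by Pinsker's inequality the initialization error is $O(R\epsilon)$.

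Markov kernels contract total variation, so the remaining error is at most the sum of the bounds in Lemma \ref{lem:tv}. By \eqref{eq:err} and (i), $\sum_sh\epsilon_s^2\le12\epsilon^2$. Also $\sum_sh=s_1-s_0\le k$. Cauchy--Schwarz and $\eta^2=hr\epsilon$ give
\[
\|\nu-\pi_{t_0}\|_\TV\lesssim R\epsilon+\frac\epsilon r+\frac{h\epsilon^2}{\eta^2}+\frac{\eta^2}{hr^2}+\negl\lesssim R\epsilon+\negl .
\]
For large $C_0$, the last term is at most $\epsilon$.

\paragraph{Bounding the runtime.} There are $(s_1-s_0)/h=\tilde O(RL)$ steps, and each makes $k^2(k+1)$ model evaluations.\qed

\subsection{Verifying Assumption \ref{ass} on the manifolds of interest}

The next lemma uses the grouping into triples that is familiar from Dyson Brownian motion \cite[Section 4.3]{AGZ}. For other negative moment bounds on non-colliding particles, see \cite{DN}.

\begin{lemma}[\bf Inverse gaps in an arbitrary linear field]\label{lem:gap}
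Let $n\ge2$, $\beta\in\{1,2\}$ and $\mu\in\R^n$. Let $\lambda$ have density proportional to $e^{-|\lambda-\mu|^2/2}\prod_{i<j}(\lambda_i-\lambda_j)^\beta$ on $\lambda_1>\dots>\lambda_n$. Put $\gamma_i=\lambda_i-\lambda_{i+1}$ and $\Upsilon=(\sum_i\gamma_i^{-2})^{1/2}$. Then
\[
\|\Upsilon\|_{L^{7/4}}\le C\sqrt n\,\log^2(en)\,\big\|\max_i|\lambda_i-\mu_i|\big\|_{L^2}.
\]
\end{lemma}

\begin{proof}
Let $\vartheta=1-1/(4\log(en))\in[\frac34,1)$, $x_{ij}=|\lambda_i-\lambda_j|$ and $M=\max_i|\lambda_i-\mu_i|$. Define
\[
U_i=\sum_{j\ne i}\operatorname{sign}(\lambda_i-\lambda_j)\,x_{ij}^{-\vartheta},\qquad F_i=\sum_{j\ne i}\frac1{\lambda_i-\lambda_j}.
\]
Since $\vartheta<1\le\beta$, the product of $U$ and the density vanishes on the boundary and has integrable derivatives. Integration by parts gives
\[
\E[\dv U+\beta\,U\cdot F]=\E[U\cdot(\lambda-\mu)].
\]
Here $\dv U=-2\vartheta\sum_{i<j}x_{ij}^{-1-\vartheta}$. The sum $U\cdot F=\sum_{i<j}x_{ij}^{-\vartheta}(F_i-F_j)$ equals $2\sum_{i<j}x_{ij}^{-1-\vartheta}$ plus one term for each triple of indices. A triple with successive distances $u,u'$ contributes
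\[
\frac{(u+u')^{2-\vartheta}-u^{2-\vartheta}-u'^{\,2-\vartheta}}{uu'(u+u')}\ge0 .
\]
Therefore, with $Q=\sum_i\gamma_i^{-1-\vartheta}$,
\[
(1-\vartheta)\,\E Q\le\E\Big[M\sum_{i<j}x_{ij}^{-\vartheta}\Big].
\]
By convexity, $x_{i,i+l}^{-\vartheta}\le l^{-1-\vartheta}\sum_{j=i}^{i+l-1}\gamma_j^{-\vartheta}$. Summing, and then applying H\"older's inequality,
\[
\sum_{i<j}x_{ij}^{-\vartheta}\le\sum_{l<n}l^{-\vartheta}\sum_j\gamma_j^{-\vartheta}\le C\log(en)\,n^{1/(1+\vartheta)}Q^{\vartheta/(1+\vartheta)} .
\]
We have $\E Q<\infty$ and $n^{1/(1+\vartheta)}\le C\sqrt n$. A second use of H\"older's inequality gives
\[
(\E Q)^{1/(1+\vartheta)}\le C\sqrt n\log^2(en)\,\|M\|_{L^{1+\vartheta}} .
\]
Finally, $\Upsilon\le Q^{1/(1+\vartheta)}$ and $\frac74\le1+\vartheta\le2$.
\end{proof}

\begin{lemma}[\bf Moment bounds for the projections]\label{lem:verify}
For every $\pi$, Assumption \ref{ass} holds with norms satisfying $\sigma\|A\|_s\le\varrho|A|$, where $|\cdot|$ is the standard metric and
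\[
(L,\varrho)=\begin{cases}(O(\sqrt d),\,O(1))&\text{on the torus},\\ (O(\sqrt d),\,O(\sqrt d))&\text{on the sphere},\\ (O(n^2\log^2(en)),\,O(\sqrt n))&\text{on }\mathrm{SO}(n)\text{ and }\mathrm U(n).\end{cases}
\]
\end{lemma}

\begin{proof}
Write $[Y]_q=\E[|Y|^q\mid X_s,b]^{1/q}$. H\"older's inequality gives $[YY']_{3/2}\le[Y]_{21/2}[Y']_{7/4}$, and Jensen's inequality gives $\|[Y]_{q'}\|_{L^q}\le\|Y\|_{L^{\max(q,q')}}$. Recall that $\alpha/\sigma=e^{s/2}$.

\emph{Torus.} Take $\|A\|_s=C|A|/\sigma$. Then (i) and (ii) are immediate, and $W\le C(R+|\xi|)$ by \eqref{eq:zdot}.

\emph{Sphere.} Take $\|A\|_s=C(e^{s/2}+\sqrt D)|A|_F$. Condition (i) is clear. Condition (ii) follows from $\lambda:=|Z_s|/\sigma\le e^{s/2}+|\xi|$. Since $\|D\varphi(z)\|_\op=1/|z|$ and $e^{s/2}\le\lambda+|\xi|$,
\[
W\le C(1+|\xi|)\big(1+(\sqrt D+|\xi|)/\lambda\big).
\]
Given $(X_s,b)$, the density of $\lambda$ is proportional to $\lambda^{D-1}e^{-(\lambda-\mu)^2/2}$, where $\mu=e^{s/2}\langle X_s,b\rangle$ and $|\lambda-\mu|\le|\xi|$. Under this law, integration by parts gives $(D-\frac74)\E\lambda^{-7/4}=\E[(\lambda-\mu)\lambda^{-3/4}]$. By H\"older's inequality, $[1/\lambda]_{7/4}\le C[\xi]_2/D$. Hence $\|[W]_{3/2}\|_{L^q}\le C\sqrt D\,q^{3/2}$.

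\emph{Flag manifolds.} We use a norm adapted to the eigenvalue spacings:
\[
\|A\|_s^2=C^2\sum_{i,j}a_{ij}^2|A_{ij}|^2,\qquad a_{ij}=\sqrt n+e^{s/2}|i-j|/n .
\]
It is invariant under the diagonal subgroup. Since $1\le a_{ij}\le a_{il}+a_{lj}$, we have $\|AB\|_s\le\|A\|_s|B|_F+|A|_F\|B\|_s$. Together with $\|\bar A\|_\op\le2|A|_F$, this gives (i) for large $C$.

Work in a frame at $X_s$, so that $y=\sigma\,\mathrm{diag}(\lambda)$. Weyl's inequality gives
\begin{equation}\label{eq:weyl}
\big|\,|\lambda_i-\lambda_j|-e^{s/2}|i-j|/n\,\big|\le2\|\xi\|_\op .
\end{equation}
Hence $\Theta\le(1+4\|\xi\|_\op/\sqrt n)/C$. The variable $\|\xi\|_\op$ is $1$-Lipschitz in $\xi$ and has mean $O(\sqrt n)$, so (ii) follows from Gaussian concentration.

For $i\ne j$, we have $(D\varphi(y)H)_{ij}=H_{ij}/(\sigma(\lambda_j-\lambda_i))$, and \eqref{eq:zdot} gives $\dot Z_{ij}=-\sigma\xi_{ij}/2$. Moreover,
\[
\sum_{i<j}\frac{|\xi_{ij}|^2}{(\lambda_i-\lambda_j)^2}\le\sum_i\gamma_i^{-2}\sum_j|\xi_{ij}|^2\le\Upsilon^2\|\xi\|_\op^2 .
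\]
By \eqref{eq:weyl}, $a_{ij}\le|\lambda_i-\lambda_j|+\sqrt n+2\|\xi\|_\op$. Combining these estimates,
\[
W\le C\big(1+|\xi|+(\sqrt n+\|\xi\|_\op)^2\,\Upsilon\big).
\]
In eigenvalue--eigenvector coordinates, Lebesgue measure has Jacobian proportional to $\prod_{i<j}(\lambda_i-\lambda_j)^\beta$, with $\beta=1$ in the real case and $\beta=2$ in the complex case \cite{AGZ}. Given $(X_s,b)$, the vector $\lambda$ therefore has the law in Lemma \ref{lem:gap}, with $\mu_i=e^{s/2}b_{ii}$ and $\lambda_i-\mu_i=\xi_{ii}$. So $[\Upsilon]_{7/4}\le C\sqrt n\log^2(en)\,[\|\xi\|_\op]_2$, and $\|[W]_{3/2}\|_{L^q}\le Cn^2\log^2(en)\,q^{3/2}$.

\emph{Product with $\mathbb T_n$.} Use twice the orthogonal sum of the two norms. Then $\Theta\le(\Theta_1+\Theta_2)/2$ and $W\le2(W_1+W_2)$. Given $b$, the two factors are independent, so (i)--(iii) carry over.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}

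We may take $\varrho\ge1$. Since $\hat v-v=\sigma^2(\hat f-f^\star)/2$ and $|ds|=dt/\sigma^2$, the left side of \eqref{eq:err} is at most $\varrho^2\epsilon^2$. Apply Theorem \ref{thm:main} with $\varrho\epsilon$ in place of $\epsilon$; if $\varrho\epsilon>\frac12$, the error bound is trivial. Lemma \ref{lem:verify} then gives the entries of Table \ref{tab}.

For the second statement, we show that $\|\pi_t-\pi\|_\TV\le\mathrm{poly}(d)(1+V)\sqrt t$ for $t\le\frac12$. The point $X_t$ arises from $X_0$ by two operations.

First, the torus coordinates in $[0,2\pi)^m$ are multiplied by $\alpha$. By a change of variables, this moves the law in total variation by
\[
\int\big(\pi(x)-\alpha^m\pi(\alpha x)\big)_+dx\le1-\alpha^m+C\sqrt m\,(1-\alpha)V .
\]
Second, a uniform frame at the resulting point is multiplied on the right by $e^A$. The torus part of $A$ is $\sigma\xi$. On the other factor $\psi$ is equivariant, so we may take $A$ to be a shortest vector with $e^Ao=\varphi(\alpha\psi(o)+\sigma\xi)$, independent of the frame. The map $\varphi$ is $\mathrm{poly}(d)$-Lipschitz on a ball of radius $1/\mathrm{poly}(d)$ about $\alpha\psi(o)$, and $\M$ has polynomial diameter. Markov's inequality therefore gives $\E|A|\le\mathrm{poly}(d)\sqrt t$. Right multiplication by $e^A$ changes $\pi$ by at most $|A|V$ in $L^1$, and the triangle inequality gives the bound.

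On $\mathrm{SO}(n)$, rounding recovers the signs of $X_0$ except with probability $\mathrm{poly}(d)\sqrt t$. Applying the second estimate to the flag density of each sign pattern gives the same bound after rounding.\qed

\section{Conclusion and future work}

Projected diffusion models can be sampled from an $L^2$-accurate drift model alone. The number of evaluations is nearly linear in $d$ on tori, spheres and polytope boundaries, and is $\tilde O(d^{3/2})$ on $\mathrm{SO}(n)$ and $\mathrm U(n)$.

We have not shown that these exponents are optimal, and our logarithmic factors are large. One question is whether adaptive steps can reach the $\tilde O(\sqrt d)$ count known for Euclidean scores using only the projected drift. Another is how to treat projections with no transitive symmetry, such as the nearest-point projection onto a surface of higher genus.

\begin{thebibliography}{99}
\bibitem{AGZ} G.~Anderson, A.~Guionnet, and O.~Zeitouni. \emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.
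\bibitem{BF} D.~Beaver and J.~Feigenbaum. Hiding instances in multioracle queries. In \emph{STACS}, 1990.
\bibitem{CCCLWZ} F.~Chen, S.~Chen, S.~Chewi, J.~Lu, L.~Wang, and M.~S.~Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.
\bibitem{CCDR} F.~Chen, S.~Chewi, C.~Daskalakis, and A.~Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.
\bibitem{CL} R.~T.~Q.~Chen and Y.~Lipman. Flow matching on general geometries. In \emph{ICLR}, 2024.
\bibitem{PF} S.~Chen, S.~Chewi, H.~Lee, Y.~Li, J.~Lu, and A.~Salim. The probability flow ODE is provably fast. In \emph{NeurIPS}, 2023.
\bibitem{DB} V.~De Bortoli, E.~Mathieu, M.~Hutchinson, J.~Thornton, Y.~W.~Teh, and A.~Doucet. Riemannian score-based generative modelling. In \emph{NeurIPS}, 2022.
\bibitem{DN} M.~T.~Do and H.~L.~Ngo. On the existence of negative moments for some non-colliding particle systems and its application. arXiv:2507.04022, 2025.
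\bibitem{GCS} K.~Gatmiry, S.~Chen, and A.~Salim. High-accuracy and dimension-free sampling with diffusions. arXiv:2601.10708, 2026.
\bibitem{GBM} Y.~Guan, K.~Balasubramanian, and S.~Ma. Total variation rates for Riemannian flow matching. arXiv:2602.05174, 2026.
\bibitem{LSV} Y.~T.~Lee, Z.~Song, and S.~Vempala. Algorithmic theory of ODEs and sampling from well-conditioned logconcave densities. arXiv:1812.06243, 2018.
\bibitem{LDG} R.~Li, Q.~Di, and Q.~Gu. Unified convergence analysis for score-based diffusion models with deterministic samplers. arXiv:2410.14237, 2024.
\bibitem{MHV} O.~Mangoubi, N.~He, and N.~K.~Vishnoi. Efficient diffusion models for symmetric manifolds. arXiv:2505.21640, 2025.
\bibitem{WZ} S.~Wang and X.~Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.
\bibitem{Xu} X.~Xu, Z.~Zhang, Y.~Nakahira, G.~Qu, and Y.~Chi. Polynomial convergence of Riemannian diffusion models. arXiv:2601.02499, 2026.
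\bibitem{XP} Z.~Xun and E.~Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
\end{thebibliography}

\end{document}
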